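\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lp}[1]{\mathrm{Lip}_1(#1)}

\title{A Short Proof that Efficient Strategic Classification\\ Needs No Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Braverman and Garg on randomized strategic classification: for simple manipulation costs, optimal efficiency (accuracy minus the effort spent by qualified individuals) is achieved by a classifier under which nobody manipulates.

This note contributes the following.
\begin{itemize}
\item A proof of the full theorem in a few lines. It replaces a given classifier by the largest Lipschitz function below the acceptance probabilities that individuals obtain after manipulating. The auxiliary best-response map of the original proof and its computation of the difference in efficiencies are not needed.
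\item A verification that a most efficient classifier exists, for continuous as well as discrete features. The original statement and proof take this as given.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

A published decision rule changes the behavior of the people it judges. If a lender announces a cutoff on credit scores, applicants just below it will spend time and money to lift their scores, without becoming any more likely to repay. The lender can respond with a higher cutoff, but then reliable applicants must also pay to reach it. A randomized rule offers another way out. If the chance of approval rises slowly enough with the score, then no manipulation is worth its price.

Braverman and Garg \cite{BG20} studied this option in a game between a Jury, who commits to a classifier, and contestants, who then change their features at a cost. They measured a classifier by its \emph{efficiency}, which is its accuracy less the cost paid by qualified contestants. Does the Jury lose any efficiency by ruling out manipulation altogether? Their main theorem \cite[Theorem 1]{BG20} says that she does not.

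\subsection{Our contributions}

We give a simpler proof of this theorem, in the same model and with no added hypothesis.

\begin{theorem*}[Informal statement of Theorem \ref{thm:main}]
When costs are simple, every classifier can be replaced, with no loss of efficiency, by one under which all contestants keep their features.
\end{theorem*}

The idea is to start from the \emph{outcome} of a classifier, that is, each contestant's probability of acceptance after manipulating. We take the most generous manipulation-free classifier that never exceeds this outcome. By its definition, it accepts unqualified contestants no more often than before. One thing is left to check, namely that no contestant loses more in acceptance probability than she saves in effort.

\subsection{Related Work}

\cite{BS11,HMPW16} formulated strategic classification as a Stackelberg game. \cite{KC16} gives conditions on reporting costs under which truthful mechanisms suffice. \cite{PS22} shows that the optimal test for a receiver who does not count the agent's costs relies on falsification, so the choice of objective matters. \cite{GG25} gives conditions under which randomized classifiers are more accurate than deterministic ones in general feature spaces.

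The closest work is the proof in \cite{BG20}, which is the only earlier proof of the theorem that we know. It raises an optimal classifier $f$ to $\max_y\{f(y)-c(x,y)\}$, where $c$ is the cost, and introduces the maximizer $\delta(x)$ as a second response map beside the contestants' actual response $\Delta(x)$. It then checks the range of the new function, proves the Lipschitz condition by comparing $\delta(x)$ with $\delta(x')$, and expands the difference of the two efficiencies. A separate claim determines the sign of each term by comparing $\delta$ with $\Delta$ and regrouping.

We owe to that proof the plan of dominating $f$ feature by feature, the two bounds in \eqref{eq:sandwich}, the functions $f(y)-c(\cdot,y)$, and the split according to whether a move is profitable. Our argument is therefore a simplification of theirs and not an unrelated method. It constructs a different classifier, whose range, Lipschitz condition and upper bound are read off from its definition. It has no second response map and no auxiliary maximum that must be attained. It also keeps qualified and unqualified contestants in separate terms, which leaves nothing to expand or regroup.

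The tool is classical. In metric spaces, the largest Lipschitz function below a given function is known as the Pasch--Hausdorff envelope (see \cite[Chapter 9]{RW98}), and building Lipschitz functions as suprema is the device of McShane's extension theorem \cite{McS34}. We do not rely on any result about these constructions.

\subsection{Organization}

Section \ref{sec:model} recalls the model, and Section \ref{sec:main} proves the theorem. Section \ref{sec:exist} shows that the maximum defining the optimal efficiency exists.

\section{Preliminaries}\label{sec:model}

The feature space is a set $\X\subseteq\R$, discrete or continuous, with a Borel probability distribution $\pi$. For discrete $\X$, the integrals below are sums. Inequalities between functions are meant pointwise.

\subsection{The Model}

The model is that of \cite{BG20}. A contestant with feature $x$ is qualified with probability $h(x)$, where $h:\X\to[0,1]$ is nondecreasing. Moving from $x$ to $y$ costs $c(x,y)\in\R$. The cost function is \emph{simple} if, for all $x,x',y\in\X$,
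\begin{enumerate}
\item $c(x,y)\ge 0$;
\item $c(x,y)=0$ whenever $h(y)\le h(x)$, so in particular $c(x,x)=0$;
\item $c(x,y)\le c(x,x')+c(x',y)$ (sub-additivity).
\end{enumerate}
Two further conditions listed in \cite{BG20} follow from these, and we do not use them.

A classifier $f:\X\to[0,1]$ gives the probability of accepting each reported feature. A contestant at $x$ may stay, or make any move that gains strictly more than it costs. Her options are thus
\[
A_f(x)=\{x\}\cup\{y\in\X \mid f(y)-c(x,y)>f(x)\}.
\]
Her best response $\Delta_f(x)$ is the option with the largest value of $f$. Ties go to the smallest feature, although this will not matter. Her outcome and her effort are
\[
p(x)=f(\Delta_f(x))=\max_{y\in A_f(x)}f(y),\qquad k(x)=c(x,\Delta_f(x)).
\]
The efficiency of $f$ is its accuracy $\int[hp+(1-h)(1-p)]\,d\pi$ minus the cost $\int hk\,d\pi$ paid by the qualified:
\begin{equation}\label{eq:Ef}
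E(f)=\int\big[\,h\cdot(p-k)+(1-h)\cdot(1-p)\,\big]\,d\pi .
\end{equation}
On an infinite feature space, we consider all classifiers for which this expression makes sense, that is, best responses exist and the integrand is measurable. As in \cite{BG20}, the optimal efficiency is $E^*=\max_f E(f)$.

Call a function $\varphi:\X\to\R$ \emph{Lipschitz} if
\begin{equation}\label{eq:lip}
\varphi(x')\le\varphi(x)+c(x,x')\qquad\text{for all }x,x'\in\X,
\end{equation}
and let $\Lp{c}$ be the set of Lipschitz functions with values in $[0,1]$. Every $g\in\Lp{c}$ is nondecreasing by condition 2, and hence measurable. It also has $A_g(x)=\{x\}$ for all $x$. So nobody moves under $g$, and
\begin{equation}\label{eq:Eg}
E(g)=\int\big[\,h\cdot g+(1-h)\cdot(1-g)\,\big]\,d\pi .
\end{equation}

\section{Lowering the Outcome Removes Manipulation at No Loss}\label{sec:main}

We first try the construction on an example. Let $\X=\{1,2,3\}$, let $h$ be strictly increasing, and let $c(x,y)=\frac34\max(y-x,0)$. Under the classifier $f=(0,0,1)$, only the contestants at $2$ move. The outcome is $p=(0,1,1)$ and the effort is $k=(0,\frac34,0)$.

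The largest Lipschitz function below $p$ is $g=(0,\frac34,1)$. Publishing $g$ instead of $f$ affects only the contestants at $2$. An unqualified one is now rejected with probability $\frac14$ instead of $0$. A qualified one loses $\frac14$ in acceptance probability but saves $\frac34$ in effort. Both terms of the efficiency go up. We now show that this construction can never make either term go down.

\subsection{Some Most Efficient Classifier is Lipschitz}

\begin{theorem}[{\cite[Theorem 1]{BG20}}]\label{thm:main}
Let $h$ be nondecreasing, let $\pi$ be any distribution, and let $c$ be simple. For every classifier $f$ there is a $g\in\Lp{c}$ with $E(g)\ge E(f)$. In particular, some $g\in\Lp{c}$ has $E(g)=E^*$.
\end{theorem}

\begin{proof}
Let $p$ and $k$ be the outcome and effort under $f$. Let $\F$ be the family of all Lipschitz functions $\varphi\le p$, and let $g$ be its pointwise supremum. Since $0\in\F$, we have $0\le g\le p\le 1$. Taking suprema in \eqref{eq:lip} gives $g\in\Lp{c}$.

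For each $y\in\X$, the function $\varphi_y(x)=f(y)-c(x,y)$ belongs to $\F$. Indeed, \eqref{eq:lip} for $\varphi_y$ is exactly sub-additivity. Moreover, $\varphi_y(x)\le f(y)\le p(x)$ if $y\in A_f(x)$, and $\varphi_y(x)\le f(x)\le p(x)$ otherwise. Hence $\varphi_y(x)\le g(x)$ for all $x$ and $y$, and the choice $y=\Delta_f(x)$ yields
\begin{equation}\label{eq:sandwich}
p-k\;\le\; g\;\le\; p .
\end{equation}
So each of the two terms in \eqref{eq:Eg} is at least the corresponding term in \eqref{eq:Ef}, and $E(g)\ge E(f)$. For the last assertion, take $f$ with $E(f)=E^*$.
\end{proof}

Put differently, \emph{the Jury can always trade the contestants' effort for a cut in acceptance probability that is no larger than that effort.}

\medskip
\emph{Remark}: Our $g$ is the largest Lipschitz function satisfying \eqref{eq:sandwich}, and the classifier constructed in \cite{BG20} is the smallest. To see the latter, note that $p-k\ge f$, so any Lipschitz $\varphi\ge p-k$ has $\varphi(x)\ge\varphi(y)-c(x,y)\ge f(y)-c(x,y)$ for every $y$. In the example above, the two classifiers are $(0,\frac34,1)$ and $(0,\frac14,1)$.

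\section{Does a Most Efficient Classifier Always Exist?}\label{sec:exist}

\cite{BG20} defines $E^*$ as a maximum and starts from a classifier that attains it, so Section \ref{sec:main} already replaces their whole proof. Attainment does deserve an argument, because a small change in $f$ can make best responses jump. The first assertion of Theorem \ref{thm:main}, whose proof does not use attainment, reduces the question to compactness.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:main}, $\sup_f E(f)$ is attained.
\end{proposition}

We use Helly's selection theorem: every sequence of nondecreasing functions $\R\to[0,1]$ has a subsequence that converges at every point (see \cite[Chapter 7, Exercise 13]{Rud76}). It applies to functions on $\X$ as well, since a nondecreasing $g:\X\to[0,1]$ extends to $\R$ by $t\mapsto\sup(\{0\}\cup\{g(x)\mid x\in\X,\ x\le t\})$. For finite $\X$, compactness of $[0,1]^{\X}$ is enough.

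\begin{proof}
By the first assertion of Theorem \ref{thm:main}, there are $g_n\in\Lp{c}$ with $E(g_n)\to\sup_f E(f)$. These functions are nondecreasing, so a subsequence converges pointwise to some $g:\X\to[0,1]$. Condition \eqref{eq:lip} passes to the limit, so $g\in\Lp{c}$. Bounded convergence in \eqref{eq:Eg} gives $E(g)=\sup_f E(f)$.
\end{proof}

\section{Discussion}

The construction of $g$ and the bounds \eqref{eq:sandwich} make no use of $h$, of $\pi$, or of the order on $\X$. They hold on any set of features with nonnegative, sub-additive costs. Of the contestants' behavior, they use only that $p(x)\ge f(y)-c(x,y)$ for all $y$. This is also true of contestants who maximize acceptance probability minus cost, so the same proof covers them, provided they stay put when indifferent. The proof does depend on the objective, which charges a qualified contestant's effort at the same rate as her lost acceptance probability. As \cite{BG20} notes, the theorem can fail when effort is charged at a lower rate.

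\end{document}
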